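# On Cluster Recovery with Convex Hull Margin: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact recovery of $k$ clusters of $n$ points in $\mathbb R^m$ from label queries. Bressan, Cesa-Bianchi, Lattanzi and Paudice proved that, under a convex hull margin $\gamma$, this takes polynomial time and $O(k^2m^5(1+1/\gamma)^m\log(1+1/\gamma)\log n)$ queries. We give a one-page proof of their theorem, with the smaller bound $O(km(1+1/\gamma)^m\log n)$. The algorithm scans the points once, in random order, and queries those that fall outside the expanded convex hulls of the clusters found so far. The only geometric theorem used in its analysis is Carathéodory's.

## 1 Introduction

This note concerns active cluster recovery in the model of Ashtiani et al. (2016). A set $X\subset\mathbb R^m$ of $n$ points is divided into $k$ hidden clusters, and an oracle reveals the cluster of any point on request. The aim is to label all of $X$, with no possibility of error, while consulting the oracle rarely.

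A margin between the clusters makes $O(\log n)$ queries sufficient. Ashtiani et al. (2016) showed this for clusters separated by balls, and Bressan et al. (2020) for ellipsoids. Theorem 1 of Bressan et al. (2021) covers arbitrary convex shapes, with the margin of each cluster measured in its own unknown seminorm. Their algorithm, CheatRec, repeatedly samples the clusters and dilates the convex hull of each sample about an approximate centroid.

The proof of that theorem has several layers. It controls the approximate centroid in isotropic position and applies a robust Grünbaum inequality (Bertsimas and Vempala, 2004). It then approximates the hull by a polytope with few vertices (Naszódi, 2019) and bounds the VC-dimension of such polytopes (Kupavskii, 2020). PAC bounds and boosting finish the argument, and the implementation requires a rapidly mixing random walk.

None of these tools is needed. The contributions of this note are the following.

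1. We prove the recovery theorem, with a better query bound, for a one-pass algorithm (Theorem 1). The proof rests on one fact: in any finite set, at most $(m+1)(1+1/\gamma)^m$ points lie outside the expanded hull of the others. Section 3.1 contains the entire proof.
2. We check that nothing in the original statement is lost. The same volume inequality gives the guarantee for CheatRec itself (Theorem 2), and for large margins our bound is optimal (Proposition 3).
3. We observe that the same scan gives the upper bounds of Bressan et al. (2021) for pseudometric spaces and concept classes (Section 4).

**Additional related work.** Inferring labels from an inflated convex hull is the idea of Bressan et al. (2021). A journal version appeared as Bressan et al. (2024); our comparisons are with the 2021 text only. Querying a point only when its label cannot be deduced goes back to Cohn et al. (1994). Our probabilistic step is standard backwards analysis (Seidel, 1993). It is close to the inference dimension argument of Kane et al. (2017) and to the compression bounds of Hanneke (2016). Blum et al. (2018) use random order to approximate planar convex hulls in a stream.

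Counting points through the volumes of homothetic copies of their hull is a method of Danzer and Grünbaum (1962). A related homothety appears in Naszódi (2019, Lemma 2.1), and through it in the original proof. The consequence of Carathéodory's theorem in (2) below also appears in Chatterjee et al. (2025, proof of Theorem 2.4). What we add is the combination of these two ideas in Lemma 2, for an expansion that has no fixed center.

## 2 Preliminaries and notation

An instance is a pair $(X,O)$, where $X\subset\mathbb R^m$ has $n$ points and $O$ is a label oracle. The latent clustering $\mathcal C=(C_1,\dots,C_k)$ partitions $X$ into possibly empty sets, and $O(x)=i$ when $x\in C_i$. The number $k$ is known. A label query can be simulated, up to renaming the clusters, by at most $k$ same-cluster queries. Running times suppress the polynomial dependence of linear programming on the bit length of the input.

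For a pseudometric $d$, let $\phi_d(S)$ be the diameter of $S$, and let $d(U,S)$ be the infimum of the distances between points of $U$ and points of $S$. The empty set has diameter $0$ and is at infinite distance from every set. If $d$ is induced by a seminorm, then $\phi_d(\operatorname{conv}S)=\phi_d(S)$, because a difference of two points of $\operatorname{conv}S$ is a convex combination of differences of points of $S$. We write $S\setminus x$ for $S\setminus\{x\}$.

Carathéodory's theorem states that, for $S\subset\mathbb R^m$, every point of $\operatorname{conv}S$ lies in the convex hull of at most $m+1$ points of $S$.

## 3 Exact recovery under the convex hull margin

**Definition 1** (Convex hull margin; Bressan et al., 2021). The clustering $\mathcal C$ has convex hull margin $\gamma$ if each cluster $C_i$ admits a pseudometric $d_i$, induced by a seminorm on $\mathbb R^m$, for which
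$$d_i(X\setminus C_i,\operatorname{conv}C_i)>\gamma\,\phi_{d_i}(C_i).$$

Like CheatRec, our algorithm ScanRec receives $\gamma$ but not the pseudometrics.

**Theorem 1.** *Suppose the latent clustering $\mathcal C$ of $(X,O)$ has convex hull margin $\gamma>0$, and let*
$$D=(m+1)(1+1/\gamma)^m.$$
*Then ScanRec$(X,O,\gamma)$ returns $\mathcal C$ on every run and takes time $\operatorname{poly}(k,n,m)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ its number of queries is at most*
$$kD\log_2(n+1)+\log_2(1/\delta).$$

With $\delta=1/\operatorname{poly}(n)$ this is $O(km(1+1/\gamma)^m\log n)$, which saves a factor $km^4\log(1+1/\gamma)$ over the original bound.

The simplification comes from dilating the hull about all of its points at once. For a finite set $S$, define the *expansion*
$$\operatorname{ex}(S)=\{\,p+\gamma(p-q)\;:\;p,q\in\operatorname{conv}S\,\},\tag{1}$$
so that $\operatorname{ex}(\emptyset)=\emptyset$. No center has to be computed, and membership is a linear program.

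### 3.1 ScanRec and the number of outliers

> **ScanRec$(X,O,\gamma)$**
>
> 1. Put $X$ in a uniformly random order $x_1,\dots,x_n$, and set $S_1=\dots=S_k=\emptyset$.
> 2. For $t=1,\dots,n$: if $x_t\in\operatorname{ex}(S_i)$ for some $i$, add $x_t$ to that $S_i$. Otherwise, query $i=O(x_t)$ and add $x_t$ to $S_i$.
> 3. Return $(S_1,\dots,S_k)$.

The margin is used only to show that the inferred labels are right.

**Lemma 1.** *If $S\subseteq C_i$, then $X\cap\operatorname{ex}(S)\subseteq C_i$.*

*Proof.* Let $x=p+\gamma(p-q)\in X$ with $p,q\in\operatorname{conv}S\subseteq\operatorname{conv}C_i$. Then $d_i(x,p)=\gamma\,d_i(p,q)\le\gamma\,\phi_{d_i}(C_i)$, so $x\in C_i$ by Definition 1. ∎

Call $x\in S$ an *outlier* of $S$ if $x\notin\operatorname{ex}(S\setminus x)$.

**Lemma 2** (Few outliers). *Every finite set $S\subset\mathbb R^m$ has at most $D$ outliers.*

*Proof.* We may assume $|S|\ge2$. Let $K=\operatorname{conv}S$ and $K_x=\operatorname{conv}(S\setminus x)$. Measure volume in the affine hull of $S$, so that $\operatorname{vol}K>0$.

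By Carathéodory's theorem, any point of $K$ lies in the hull of some $T\subseteq S$ with $|T|\le m+1$, and hence in $K_x$ for every $x\in S\setminus T$. The sets $K\setminus K_x$ thus cover each point at most $m+1$ times, and
$$\sum_{x\in S}\operatorname{vol}(K\setminus K_x)\le(m+1)\operatorname{vol}K.\tag{2}$$

We claim that every outlier $x$ satisfies
$$\frac{x+\gamma K}{1+\gamma}\subseteq K\setminus K_x.\tag{3}$$
Let $q\in K$ and $p=(x+\gamma q)/(1+\gamma)$. Then $p\in[x,q]\subseteq K$. Choose $y\in K_x$ with $q\in[x,y]$, so that $x,p,q,y$ occur in this order on a segment. If $p\in K_x$, then also $q\in[p,y]\subseteq K_x$. This gives $x=p+\gamma(p-q)\in\operatorname{ex}(S\setminus x)$, a contradiction. Hence (3) holds.

Since $K$ has dimension at most $m$, each outlier contributes at least $\bigl(\frac{\gamma}{1+\gamma}\bigr)^m\operatorname{vol}K$ to the sum in (2). There are therefore at most $(m+1)(1+1/\gamma)^m$ outliers. ∎

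*Proof of Theorem 1.* **Correctness.** Let $X_t=\{x_1,\dots,x_t\}$. By Lemma 1 and induction, after step $t$ we have $S_i=C_i\cap X_t$ for all $i$. So the output is $\mathcal C$.

**Query bound.** Let $I_t$ indicate that $x_t$ is queried. If $x_t\in C_i$, then by Lemma 1 only the $i$-th test can succeed. Hence $I_t=1$ exactly when $x_t$ is an outlier of $C_i\cap X_t$. In particular, $I_t$ depends only on the point $x_t$ and the set $X_t$.

Condition on $x_{t+1},\dots,x_n$. This fixes $X_t$ and $I_{t+1},\dots,I_n$, and leaves $x_t$ uniform in $X_t$. By Lemma 2, at most $kD$ of its $t$ possible values cause a query. Using Bernoulli's inequality,
$$\mathbb E\bigl[2^{I_t}\mid x_{t+1},\dots,x_n\bigr]\le1+\frac{kD}{t}\le\Bigl(\frac{t+1}{t}\Bigr)^{kD}.$$
Applying this for $t=1,2,\dots,n$ in turn gives
$$\mathbb E\bigl[2^{I_1+\dots+I_n}\bigr]\le\prod_{t=1}^n\Bigl(\frac{t+1}{t}\Bigr)^{kD}=(n+1)^{kD}.$$
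By Markov's inequality, $2^{I_1+\dots+I_n}\le(n+1)^{kD}/\delta$ with probability at least $1-\delta$. Taking logarithms gives the bound.

**Running time.** The algorithm makes at most $kn$ tests of the form $x\in\operatorname{ex}(S)$. Each asks whether the linear system
$$x=\sum_{y\in S}\bigl((1+\gamma)a_y-\gamma b_y\bigr)y,\qquad\sum_{y\in S}a_y=\sum_{y\in S}b_y=1,\qquad a,b\ge0$$
is feasible. It has at most $2n$ variables and $m+2$ equations, so each test takes polynomial time. ∎

### 3.2 Comparison with the original statement

The proof of Theorem 1 is complete and uses nothing that follows. We now address two details of the original statement.

First, that statement names a particular algorithm. CheatRec has parameters $s,N,\varepsilon$ and works in rounds. In each round it queries $ks$ of the remaining points, drawn uniformly without replacement, or all of them if fewer remain. For each label $i$ in the sample, it takes the hull $L$ of the sampled points with that label. It draws $N$ independent points of $L$ that are *$\varepsilon$-uniform*, meaning within total variation distance $\varepsilon$ of uniform, and computes their average $z$. It then gives label $i$ to all remaining points in the dilation $(1+\gamma)L-\gamma z$ and removes them.

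**Theorem 2.** *Under the hypothesis of Theorem 1, run CheatRec with $N\ge1$, $\varepsilon\le\frac1{4(m+1)}$ and $s\ge24(m+1)D$. It always returns $\mathcal C$, takes time $\operatorname{poly}(k,n,m,N,1/\varepsilon)$, and with probability at least $1-\delta$ makes at most $ks\lceil\log_2(n/\delta)\rceil$ queries.*

Appendix A derives this from (2). It covers the original parameters $N=\Theta(m^2)$, $\varepsilon=\Theta(1/m)$ and $s=\Theta(m^5(1+1/\gamma)^m\log(1+1/\gamma))$, with the logarithm read as explained next.

Second, the factor $\log(1+1/\gamma)$ tends to $0$ as $\gamma$ grows. We read it as $\max\{1,\log(1+1/\gamma)\}$, and then both theorems imply the original bound for all $\gamma>0$. Even without this convention, Theorem 1 implies that bound for $\gamma\le km^4$, because then $km^4\ln(1+1/\gamma)\ge\frac12$. For larger $\gamma$, Theorem 1 gives $O(km\log n)$ queries. The next result shows that this is optimal, so no bound that vanishes as $\gamma\to\infty$ can hold.

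**Proposition 3.** *For all $\gamma>0$ and $k,m\ge2$ there are arbitrarily large $n$ with the following property. Any algorithm that always recovers clusterings with convex hull margin $\gamma$ makes, on some such $n$-point instance, $\Omega(km\log n)$ queries with probability at least $\frac12$. The implied constant is absolute.*

The proof is in Appendix B.

## 4 Other inference rules

The analysis of ScanRec uses only Lemmas 1 and 2. We may therefore replace $\operatorname{ex}$ by any rules $\operatorname{ex}_1,\dots,\operatorname{ex}_k$ such that every $S\subseteq C_i$ satisfies $X\cap\operatorname{ex}_i(S)\subseteq C_i$ and has at most $D'$ outliers under $\operatorname{ex}_i$, where $D'\ge1$. The scan then makes $O(kD'\log n)$ queries with high probability. This gives the upper bounds in Theorems 3 and 4 of Bressan et al. (2021), without their factor $\log k$.

**One-versus-all margin.** Suppose that $d_i(X\setminus C_i,C_i)>\gamma\,\phi_{d_i}(C_i)$ for known pseudometrics $d_i$ on an arbitrary space. Suppose also that, under each $d_i$, every closed ball of radius $r>0$ contains at most $M$ points at pairwise distances above $\gamma r$. Take
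$$\operatorname{ex}_i(S)=\{x:d_i(x,S)\le\gamma\,\phi_{d_i}(S)\}.$$
The margin gives $X\cap\operatorname{ex}_i(S)\subseteq C_i$. Let $a,b\in S$ attain the diameter $r$ of $S$. An outlier other than $a,b$ lies within distance $r$ of $a$, and farther than $\gamma r$ from every other point of $S$. So $D'=M+2$ works.

**Concept classes.** A clustering is *realized* by a family of sets $\mathcal H$ if each cluster equals $X\cap h$ for some $h\in\mathcal H$. The coslicing dimension $\operatorname{cosl}(\mathcal H)$ is the largest size of a set $U$ such that, for every $x\in U$, both $\{x\}$ and $U\setminus x$ are intersections of $U$ with members of $\mathcal H$.

Suppose $\mathcal C$ is realized by $\mathcal H$. Let $\operatorname{ex}_i(S)$ be the intersection of the sets $C_i'$ over all realized clusterings $\mathcal C'$ of $X$ with $S\subseteq C_i'$. For $S\subseteq C_i$, this is contained in $C_i$. For each outlier $x$ of $S$, some realized clustering puts $S\setminus x$ in one cluster and $x$ in another. The set of outliers is thus a set $U$ as above, and $D'=\operatorname{cosl}(\mathcal H)$ works.

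## APPENDIX

## A Proof of Theorem 2

**Correctness and running time.** Since $z\in L$, the dilation built from a sample contains that sample and is contained in its expansion. By Lemma 1, all assigned labels are right. There are at most $n$ rounds, each with at most $kn$ linear programs and $kN$ calls to a sampler. An $\varepsilon$-uniform point of the hull of a finite set can be drawn in time polynomial in the input size and $1/\varepsilon$ (Dyer et al., 1991; Lovász and Vempala, 2006). This fact is needed only for the running time of CheatRec.

**Leaving one point out.** For a finite set $A$ and $x\in A$, let $\pi(x,A)$ be the probability that the dilation built from $A\setminus x$ misses $x$, with $\pi(x,\{x\})=1$. We claim that
$$\sum_{x\in A}\pi(x,A)\le6(m+1)D+|A|/4.\tag{4}$$
We may assume $|A|\ge2$. Define $K$ and $K_x$ from $A$ as in Lemma 2, and put
$$v_x=\frac{\operatorname{vol}(K\setminus K_x)}{\operatorname{vol}K},\qquad\rho_x=6(1+1/\gamma)^mv_x+\varepsilon.$$
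By (2), $\sum_xv_x\le m+1$, so it suffices to prove $\pi(x,A)\le(m+1)\rho_x$. This is trivial if $v_x\ge\frac12$. Assume then that $\operatorname{vol}K_x>\frac12\operatorname{vol}K$. In particular, $K_x$ and $K$ have the same affine hull.

Let $\beta=\gamma m/(m+1)$. Call $u\in K_x$ *good* if $x+\beta u\in(1+\beta)K_x$, and *bad* otherwise. The good points form a convex set. The map $u\mapsto(x+\beta u)/(1+\beta)$ sends the bad points into $K\setminus K_x$, so their volume is at most
$$(1+1/\beta)^mv_x\operatorname{vol}K\le(1+1/m)^m(1+1/\gamma)^mv_x\operatorname{vol}K\le6(1+1/\gamma)^mv_x\operatorname{vol}K_x.$$
Each of the $N$ points averaged into $z$ is thus bad with probability at most $\rho_x$. By Markov's inequality, except with probability $(m+1)\rho_x$, at least a fraction $\frac m{m+1}$ of them are good.

In that case $z=\frac m{m+1}u+\frac1{m+1}w$, where $u$ is the average of the good points drawn and $w\in K_x$. Since $u$ is good and $K_x$ is convex,
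$$x+\gamma z=(x+\beta u)+(\gamma-\beta)w\in(1+\beta)K_x+(\gamma-\beta)K_x=(1+\gamma)K_x.$$
So $x$ lies in the dilation, and (4) follows.

**Query bound.** A round that starts with at most $ks$ points removes them all. In any other round, let $x$ be a uniformly random unsampled point, and let $T$ be the sample together with $x$. Given $T$, the point $x$ is uniform in $T$. Applying (4) to each $T\cap C_i$ shows that $x$ survives the round with probability at most
$$\frac{6k(m+1)D}{ks+1}+\frac14\le\frac12.$$
The expected number of points left after $r$ rounds is therefore at most $n2^{-r}$. For $r=\lceil\log_2(n/\delta)\rceil$, some point is left with probability at most $\delta$. Each round makes at most $ks$ queries. ∎

## B Proof of Proposition 3

We embed many independent threshold problems, a standard device also used by Bressan et al. (2022). Let $a=\lfloor m/2\rfloor$, $b=\lfloor k/2\rfloor$, $R=2\gamma+2$, and let $\ell\ge km$ be an integer. With $e_1,\dots,e_m$ the standard basis, consider the points
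$$y_{r,j}=R^je_{2r-1}+R^{-j}e_{2r},\qquad1\le r\le a,\quad1\le j\le\ell.$$
Given thresholds $t_1,\dots,t_a\in\{0,\dots,\ell\}$, put $y_{r,j}$ in $C_1$ if $j\le t_r$, and in $C_2$ otherwise. Define the seminorms
$$\nu_1(v)=\max_rR^{-t_r}|v_{2r-1}|,\qquad\nu_2(v)=\max_rR^{t_r+1}|v_{2r}|.$$
Then $\nu_i\le1$ on $\operatorname{conv}C_i$, and $\nu_i\ge R$ on the other cluster. Under $\nu_i$, the cluster $C_i$ thus has diameter at most $2$, and the other points are at distance at least $R-1>2\gamma$ from its hull. So the margin condition holds.

Now take $b$ copies of this configuration, each with its own thresholds and its own two labels, translated by multiples of $(1,\dots,1)$. The finitely many seminorms involved are all positive on this vector. Hence, if the copies are far enough apart, the margin condition holds for every choice of thresholds. This gives $(\ell+1)^{ab}$ clusterings of one set of $n=ab\ell\le\ell^2$ points.

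Within this family, each query has at most two possible answers. Once its random bits are fixed, an algorithm can therefore identify at most $2^q$ of the clusterings within $q$ queries. For $q=ab\log_2(\ell+1)-1$, that is at most half of the family. By averaging, some clustering requires more than $q=\Omega(km\log n)$ queries with probability at least $\frac12$. ∎
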